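# A sharp tempering threshold for variational inference in deep neural networks with heavy-tailed weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean-field variational approximations of tempered posteriors for the heavy-tailed deep ReLU prior of Castillo and Egels (2025). These authors obtain adaptive near-minimax rates for every tempering exponent $\alpha<1$, with a variational class made of shifts and rescalings of the prior density. We determine how far their result extends to other location–scale classes and other exponents. Each class has an explicit critical exponent $\alpha_*\in[0,1]$. Below it, the near-minimax rates persist. Above it, under a nondegeneracy condition that holds for Student priors, the approximation fits the noise and is inconsistent at every true function: the error of a draw at a new design point is asymptotically $\mathcal N(0,1-\alpha_*/\alpha)$. Only the class generated by the prior has $\alpha_*=1$. The Gaussian class has $\alpha_*=0$, so it fails at every temperature, although the fractional posteriors it approximates are near-minimax.

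**Keywords:** Bayesian deep neural networks, heavy-tailed priors, variational Bayes, inconsistency, capacity per unit cost.

## 1. Introduction

Heavy-tailed priors give a simple route to adaptation in Bayesian nonparametrics. Building on Agapiou and Castillo (2024), Castillo and Egels (2025) fix a deep ReLU network with more weights than observations and draw the weights independently from a strongly rescaled heavy-tailed density $h$. The fractional posteriors then adapt to smoothness and intrinsic dimension without any model selection. Related results for shallow networks are in Agapiou et al. (2026) and Nguyen et al. (2026).

In practice such posteriors are often replaced by mean-field approximations. Castillo and Egels show that their rates survive this step when each variational factor is a shifted and rescaled copy of $h$. Common algorithms use Gaussian factors, even when the prior is not Gaussian (Blundell et al., 2015). This raises the question of whether matching the class to the prior is needed.

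Existing upper bounds do not answer it. The oracle inequalities of Alquier and Ridgway (2020), Yang et al. (2020) and Zhang and Gao (2020) require a member of the class at Kullback–Leibler divergence $o(n)$ from the prior. If the class does not contain the prior, each weight contributes a fixed positive amount to this divergence, and the bounds are vacuous.

Known negative results concern other settings. Variational methods can be inconsistent in mixture models (Westling and McCormick, 2019) and can find spurious structure in topic models (Ghorbani et al., 2019). Harvey et al. (2026) observe overfitting when hyperparameters of a linear model are tuned with a low-rank approximation. For networks, the closest works are Coker et al. (2022), where wide Gaussian mean-field approximations revert to the prior, and Zhang and Randrianarisoa (2026), who find phase transitions for linear networks when the temperature scales with the width.

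We attach to each location–scale class a number $\alpha_*$, defined by a two-parameter minimisation, and prove three results.

1. For $\alpha<\alpha_*$, the variational posterior attains the rate of Castillo and Egels.
2. For $\alpha>\alpha_*$, it is inconsistent. We find the exact limits of its training error and of its error distribution.
3. One has $\alpha_*=1$ if and only if the class contains the prior, and $\alpha_*=0$ for light-tailed classes.

So their variational theorem cannot be extended to any larger exponent, nor, over its whole range of exponents, to any other regular location–scale class. To our knowledge, this threshold has not been identified before.

The proofs borrow from information theory. The number $1/\alpha_*$ is a capacity per unit cost in the sense of Verdú (1990), and we use Shannon's random source and channel codes (Cover and Thomas, 2006). Viewing noisy weights as carriers of information goes back to Hinton and van Camp (1993); see also Kunze et al. (2019). Our converse uses the single-observation information bound of Bu et al. (2020). Storing a table in the connections between two layers is a device used by Kohler and Langer (2021).

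*Outline of the paper.* Section 2 gives the setting and Section 3 the results, which are discussed in Section 4. Section 5 contains the main proofs. The Appendix contains two technical lemmas and the computation of critical exponents.

*Notation.* We write $[K]=\{1,\dots,K\}$, $\rho(x)=\max(x,0)$, and $|\cdot|$ for the Euclidean norm. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$. The Kullback–Leibler divergence is denoted by $\mathrm{KL}$.

## 2. Bayesian deep neural networks

### 2.1 Statistical framework

We observe $Y_i=f_0(X_i)+\xi_i$ for $i\in[n]$. The $X_i$ are iid with law $P_X$ on $[0,1]^d$, and the $\xi_i$ are iid $\mathcal N(0,1)$ and independent of them. The loss is the Rényi divergence of order $a\in(0,1)$,
$$D_a(f,f_0)=-\frac1{1-a}\log\int e^{-a(1-a)(f-f_0)^2/2}\,dP_X,$$
which is nondecreasing in $a$.

Throughout, $f_0$ is *compositional* in the sense of Schmidt-Hieber (2020). That is, $f_0=g_r\circ\dots\circ g_0$, where the $g_i$ are maps between cubes and each coordinate of $g_i$ is a $\beta_i$-Hölder function of at most $t_i$ variables. Such a function is Hölder continuous of some positive order.

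### 2.2 Heavy-tailed priors on deep ReLU networks

Fix $\delta>0$. Let $f_\theta$ be the fully connected ReLU network with
$$L=\lceil\log^{1+\delta}n\rceil\quad\text{hidden layers of width}\quad N=\lceil\sqrt n\rceil .$$
The vector $\theta$ lists its $T\asymp nL$ weights, biases included. Write
$$\theta_k=\sigma\zeta_k,\qquad \sigma=\exp(-\log^{2(1+\delta)}n).$$
Under the prior $\Pi$ of Castillo and Egels, the $\zeta_k$ are iid with a density $h$ such that, for some $\kappa\ge0$:

- **(H1)** $h$ is even, positive, bounded and nonincreasing on $[0,\infty)$;
- **(H2)** $\log(1/h(x))\le C\{1+\log^{1+\kappa}(1+x)\}$ for $x\ge0$;
- **(H3)** $\int_x^\infty h\le C/x$ for $x\ge1$.

Student densities with $\nu\ge1$ degrees of freedom qualify, with $\kappa=0$. For $\alpha>0$, the tempered posterior has density proportional to $\exp\{-\frac\alpha2\sum_i(Y_i-f_\theta(X_i))^2\}$ with respect to $\Pi$. Set
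$$\gamma=2(1+\delta)(1+\kappa)+1,\qquad \beta_i^*=\beta_i\prod_{j>i}(\beta_j\wedge1),\qquad \phi_n=\max_i\Big(\frac{\log^\gamma n}{n}\Big)^{\beta_i^*/(2\beta_i^*+t_i)}.$$
For $\alpha<1$, the tempered posterior contracts in $D_\alpha$ at the near-minimax rate $\phi_n^2$ (Castillo and Egels, 2025, Section 3.1).

### 2.3 Mean-field variational approximations

Throughout, $q$ is a density with the following properties.

- **(Q)** $q$ satisfies (H1) and has finite variance, and $\log q$ has a bounded continuous second derivative.

Examples are the Gaussian and logistic densities, and Student densities with more than two degrees of freedom. Let $\mathcal H(q)$ be the set of densities $q_{\mu,s}=s^{-1}q((\cdot-\mu)/s)$, with $\mu\in\mathbb R$ and $s>0$. The class $\mathcal S(q)$ consists of the laws $Q$ under which the $\zeta_k$ are independent with densities $p_k\in\mathcal H(q)$. Castillo and Egels (2025, Section 3.2) treat $q=h$.

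Let $q_*$ minimise $\mathrm{KL}(\cdot,h)$ over $\mathcal H(q)$; it exists by Lemma 7. Define
$$\psi(p)=\mathrm{KL}(p,h)-\mathrm{KL}(q_*,h),\qquad \Psi(Q)=\sum_{k=1}^T\psi(p_k).$$
Up to a term free of $Q$, the divergence from $Q$ to the tempered posterior is
$$F(Q)=\frac\alpha2\int\sum_{i=1}^n(Y_i-f_\theta(X_i))^2\,dQ(\theta)+\Psi(Q).$$
The variational posterior $\hat Q_\alpha$ is any measurable choice in $\mathcal S(q)$ with $F(\hat Q_\alpha)\le\inf_{\mathcal S(q)}F+1$. This includes exact minimisers.

## 3. Main results

The *critical exponent* of the pair $(q,h)$ is
$$\alpha_*=\inf_{p\in\mathcal H(q),\ p\ne q_*}\frac{\mathrm{KL}(p,h)-\mathrm{KL}(q_*,h)}{\mathrm{KL}(p,q_*)}.\tag{1}$$
It does not depend on the network or on $f_0$. If $q_*$ is not unique, every choice gives $\alpha_*=0$.

### 3.1 Adaptive contraction below the critical exponent

**Theorem 1.** *Let $0<\alpha<\alpha_*$. For any $P_X$ and any compositional $f_0$,*
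$$E\int D_\alpha(f,f_0)\,d\hat Q_\alpha(f)\lesssim\phi_n^2 .$$

No moment condition on $h$ is needed. The rate holds even when $\mathrm{KL}(Q,\Pi)\gtrsim nL$ for every $Q$ in the class.

### 3.2 Inconsistency above the critical exponent

We ask that the minimum defining $q_*$ be nondegenerate.

- **(R)** There is $c_0>0$ such that $c_0\,\mathrm{KL}(p,q_*)\le\psi(p)$ for all $p\in\mathcal H(q)$ with $\psi(p)\le c_0$.

This is automatic if $\alpha_*>0$. By Proposition 3, it holds for every $q$ when $h$ is a Student density. Let $\mathcal E_f$ be the law of $f(X)-f_0(X)$ for a new point $X\sim P_X$.

**Theorem 2.** *Assume (R). Let $P_X$ be uniform on $[0,1]^d$ and let $f_0$ be any compositional function. Let $\alpha>0$ satisfy $\alpha\ge\alpha_*$, and put $v=1-\alpha_*/\alpha$. Under the joint law of the data and of $f\sim\hat Q_\alpha$,*
$$E\,\frac1n\sum_{i=1}^n(Y_i-f(X_i))^2\longrightarrow\frac{\alpha_*}{\alpha},$$
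*and $\mathcal E_f$ converges weakly to $\mathcal N(0,v)$ in probability. In particular, for each $a\in(0,1)$,*
$$D_a(f,f_0)\longrightarrow\frac{\log\{1+a(1-a)v\}}{2(1-a)}\quad\text{in probability.}$$

Thus $\hat Q_\alpha$ is consistent if and only if $\alpha\le\alpha_*$. Above the threshold it fails even for $f_0=0$. Clipping at a level $B>\|f_0\|_\infty$ does not restore consistency in $L^2(P_X)$, since the clipped error is at least $|f-f_0|\wedge(B-\|f_0\|_\infty)$.

### 3.3 Influence of the variational class

**Proposition 3.**

*(a) One has $0\le\alpha_*\le1$, with $\alpha_*=1$ if and only if $h\in\mathcal H(q)$.*

*(b) If $\log(1/q(x))/\log^{1+\kappa}x\to\infty$ as $x\to\infty$, then $\alpha_*=0$.*

*(c) If $h$ is Student with $\nu\ge1$ degrees of freedom, then (R) holds.*

*(d) If moreover $q$ is Student with $\nu'>2$ degrees of freedom, then $0<\alpha_*\le\nu/\nu'$.*

Together with Theorems 1 and 2, this gives the following.

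**Corollary 4.** *Assume (R) and let $P_X$ be uniform. The following are equivalent:*

1. *the bound of Theorem 1 holds for all $\alpha\in(0,1)$ and all compositional $f_0$;*
2. *the untempered approximation $\hat Q_1$ is consistent for at least one compositional $f_0$;*
3. *$h\in\mathcal H(q)$.*

*If $q$ is Gaussian or logistic, then for every $\alpha>0$ and every compositional $f_0$, the training error tends to zero and $\mathcal E_f\to\mathcal N(0,1)$ in probability.*

Two distinct Student densities give a transition strictly inside $(0,1)$. For the Cauchy prior, no class satisfying (Q) works for all $\alpha<1$. Taking $q$ Cauchy does not help: the output bias then has infinite variance, so $F\equiv+\infty$.

## 4. Discussion

### 4.1 Discussion: the price of information

Moving one factor from $q_*$ to $p$ adds $\psi(p)$ to the objective. If few factors are moved, a draw of the weights can reveal about $\mathrm{KL}(p,q_*)$ nats per moved factor. So (1) is the lowest price at which the class can store one nat.

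Reducing the mean squared residual of Gaussian noise from $1$ to $\Delta\le 1$ takes $\frac12\log(1/\Delta)$ nats per observation. This suggests minimising $\frac\alpha2\Delta+\frac{\alpha_*}2\log(1/\Delta)$, which gives $\Delta=1\wedge(\alpha_*/\alpha)$. The proof shows that the network attains this trade-off and that nothing does better.

For a Gaussian factor and a Student prior, a large shift $\mu$ costs order $\log\mu$ and carries order $\mu^2$ nats. The heavy tails that yield adaptation therefore also make memorisation asymptotically free.

### 4.2 Further work and open questions

Like the results of Castillo and Egels, ours concern global minimisers, and gradient algorithms may not find them. The error terms in Theorem 2 decay very slowly, and we make no claim for moderate $n$.

Theorem 2 describes draws from $\hat Q_\alpha$. By the Jensen and Minkowski inequalities, the root mean squared error of the variational mean at the design points is at least $1-\sqrt{\alpha_*/\alpha}-o(1)$. We do not determine the error of the mean at new points, the rate at $\alpha=\alpha_*$, or the rates above the threshold for networks with fewer than $n$ weights.

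## 5. Proofs of the main results

### 5.1 Proof of Theorem 1

We use the approximation result of Castillo and Egels (2025, Section 5.1). For large $n$, there is $\tilde\theta$ with $\|f_{\tilde\theta}-f_0\|_\infty\lesssim\phi_n$, with $\max_k|\tilde\theta_k|\le n^C$, and with $O(n\phi_n^2\log^{1-\gamma}n)$ nonzero entries.

Let $Q^\circ\in\mathcal S(q)$ be the law of $\tilde\theta+\sigma\zeta'$, where the $\zeta_k'$ are iid with density $q_*$. A zero entry of $\tilde\theta$ contributes nothing to $\Psi(Q^\circ)$. By Lemma 7, any other entry contributes $O(\log^{\gamma-1}n)$. With Lemma 8, this gives
$$EF(\hat Q_\alpha)\le EF(Q^\circ)+1\le \alpha n/2+Cn\phi_n^2.\tag{2}$$

Let $\Pi_*$ be the law of $\sigma\zeta'$. By (1), $\mathrm{KL}(Q,\Pi_*)\le\Psi(Q)/\alpha_*$ on $\mathcal S(q)$. Put $a=\alpha/\alpha_*\in[\alpha,1)$ and $\Lambda_n(f)=\frac12\sum_i\{(Y_i-f(X_i))^2-\xi_i^2\}$. For fixed $f$,
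$$E\exp\{n(1-a)D_a(f,f_0)-a\Lambda_n(f)\}=1.$$
As in Alquier and Ridgway (2020), integrate this identity, here against $\Pi_*$, and apply the Donsker–Varadhan and Jensen inequalities. We obtain
$$n(1-a)\,E\!\int D_a\,d\hat Q_\alpha\le E\Big[a\!\int\Lambda_n\,d\hat Q_\alpha+\mathrm{KL}(\hat Q_\alpha,\Pi_*)\Big]\le\frac{EF(\hat Q_\alpha)-\alpha n/2}{\alpha_*}.$$
The result follows from (2) and $D_\alpha\le D_a$. ∎

### 5.2 The price of information at sample size $n$

In Sections 5.2 and 5.3, we work under the assumptions of Theorem 2, with $\alpha>\alpha_*$ and $n$ large. Put
$$t=\log L\asymp\log\log n,\qquad I_\epsilon(p)=\int p\log\frac p{q_*+\epsilon h}.$$

**Lemma 5.** *There are $\epsilon\ge0$, $\lambda>0$, $\pi\in[1/L,1)$ and $p\in\mathcal H(q)$, depending on $n$, such that, with*
$$\bar p=(1-\pi)q_*+\pi p,\qquad J=\mathrm{KL}(p,\bar p),\qquad \Delta=\lambda/\alpha,\qquad R=\tfrac12\log(1/\Delta),$$
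*the following hold:*

*(i) $\epsilon L\to0$, $\lambda\to\alpha_*$ and $\lambda\gtrsim1/t$;*

*(ii) $\psi(p')\ge\lambda I_\epsilon(p')$ for all $p'\in\mathcal H(q)$;*

*(iii) $\psi(p)\le\lambda J\{1+o(1/R)\}$;*

*(iv) $\psi(p)\le t$, $J\ge1/t$ and $L\pi J/R\to\infty$.*

Note that (i) implies $1\lesssim R\lesssim\log t$.

*Proof.* Suppose first that $\alpha_*>0$. Take $\epsilon=0$, $\lambda=\alpha_*$ and $\pi=L^{-1/2}$. Then (i) and (ii) hold and $R$ is constant. For each $j$, choose $p^{(j)}\neq q_*$ with $\psi(p^{(j)})<\alpha_*(1+1/j)\mathrm{KL}(p^{(j)},q_*)$. By lower semicontinuity of $\mathrm{KL}$, the choice $p=p^{(j)}$ satisfies $\psi(p)\le\lambda J(1+1/j)$, $\psi(p)\le t$ and $J\ge1/t$ for all large $n$. Letting $j\to\infty$ slowly enough gives (iii) and (iv).

Suppose now that $\alpha_*=0$. Define
$$\lambda(\epsilon)=\inf\{\psi(p')/I_\epsilon(p'):\ p'\in\mathcal H(q),\ I_\epsilon(p')>0\}.$$
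As $\epsilon\downarrow0$, monotone convergence gives $I_\epsilon(p')\uparrow\mathrm{KL}(p',q_*)$, so $\lambda(\epsilon)\downarrow0$. Also,
$$I_\epsilon(p')\le\min\{\mathrm{KL}(p',q_*),\ \psi(p')+C+\log(1/\epsilon)\}.\tag{3}$$
Use (R) and the first bound when $\psi(p')\le c_0$, and the second bound otherwise. This shows that $\lambda(\epsilon)\gtrsim1/\log(1/\epsilon)$ for $\epsilon\le1/2$.

Take $\pi=1/L$, $\epsilon=\lambda(1/L)/L\in[L^{-2},L^{-1}]$ and $\lambda=\lambda(\epsilon)$. Then (i) and (ii) hold, and $\pi/\epsilon\le1/\lambda$. Choose $p$ with $I:=I_\epsilon(p)>0$ and $\psi(p)\le\lambda(1+\lambda)I$. Since $\lambda\to0$, (R) and (3) force $\psi(p)>c_0$, and hence $I\gtrsim1/\lambda$. The second bound in (3) gives $\psi(p)=o(t)$.

Finally, $\bar p/(q_*+\epsilon h)\le\lambda^{-1}\max(1,p/h)$, and $\int p\log\max(1,p/h)\le\mathrm{KL}(p,h)+1$. Therefore
$$I-J\le\log(1/\lambda)+\psi(p)+C\lesssim\lambda R\,I .$$
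As $\lambda R^2\to0$, this proves (iii) and $J\gtrsim1/\lambda$. The latter completes (iv). ∎

### 5.3 A mean-field distribution that stores the noise

**Proposition 6.** *With $\lambda$ and $R$ as in Lemma 5,*
$$E\inf_{\mathcal S(q)}F\le n\lambda\{\tfrac12+R+o(1)\}.$$

*Proof.* We build $Q\in\mathcal S(q)$ from the data and an independent random codebook. It suffices to bound $EF(Q)$, with the expectation taken over both.

**Step 1: blocks and codebook.** Set
$$B_1=\lfloor N/4\rfloor,\quad B_2=\lfloor N/t^{20}\rfloor,\quad m=\frac n{B_1B_2}\asymp t^{20},\quad B_3=\lceil m^3\rceil,\quad\eta=1/t.$$
Split $[0,1]$ into $B_1$ equal intervals, each interval into $B_2$ equal *blocks*, and each block into $B_3$ equal *cells*. A point $x$ receives the address $(b_1,b_2,b_3)\in[B_1]\times[B_2]\times[B_3]$ of its first coordinate. Each block contains $m$ design points on average. Put
$$M=\lceil e^{mR+\eta m(R+3)}\rceil,\qquad \tau=(1+\eta)\log M,\qquad K=\Big\lceil\frac{(1+2\eta)\log M}{\pi J}\Big\rceil .$$
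By Lemma 5,
$$\log M=mR\{1+O(\eta)\},\qquad M=n^{o(1)},\qquad K=o(mL),\qquad K\pi\lesssim mt^2.\tag{4}$$

For each $w\in[M]$, independently draw two objects:

- a vector $c_w\in\mathbb R^{B_3}$ with iid $\mathcal N(0,1-\Delta)$ entries;
- a set $S_w\subset[K]$ that contains each index independently with probability $\pi$.

The same codebook is used for all blocks.

**Step 2: compressing the noise.** Fix a block. Let $m'$ be its number of observations and $\xi\in\mathbb R^{m'}$ their errors. Let $c_w'\in\mathbb R^{m'}$ list the entries of $c_w$ at their cells, and let $\hat w$ be the first minimiser of $|\xi-c_w'|$. We claim that, with probability $1-O(t^2/m)$,
$$|\xi-c_{\hat w}'|^2\le m\Delta(1+2\eta).\tag{5}$$

Two observations of the block share a cell with probability at most $m^2/B_3\le1/m$. By Chebyshev's inequality, $m'$ and $|\xi|^2$ are both within $\eta m$ of $m$, except with probability $O(t^2/m)$. Condition on data outside these exceptional events.

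The $c_w'$ are then iid with law $P=\mathcal N(0,(1-\Delta)\mathrm{Id})$. Consider $P_\xi=\mathcal N((1-\Delta)\xi,\Delta(1-\Delta)\mathrm{Id})$, for which
$$\log\frac{dP_\xi}{dP}(c)=m'R+\frac{|\xi|^2}2-\frac{|\xi-c|^2}{2\Delta}.$$
Under $P_\xi$, the variable $|\xi-c|^2/\Delta$ has mean $\Delta|\xi|^2+(1-\Delta)m'$ and variance $O(m)$. So the set $G$ on which it is within $2\eta m$ of $m$ satisfies $P_\xi(G)\ge1/2$. On $G$, the log-ratio above is at most $mR+\eta m(R+2)$. Hence $MP(G)\ge e^{\eta m}/2$. The probability that no $c'_w$ lies in $G$ is at most $\exp(-e^{\eta m}/2)$, which proves the claim.

**Step 3: storing $\hat w$.** Give the block $K$ conditionally independent variables $\zeta_1,\dots,\zeta_K$. The density of $\zeta_j$ is $p$ if $j\in S_{\hat w}$, and $q_*$ otherwise. Define
$$\ell=\log(p/\bar p),\qquad \Sigma_w=\sum_{j\in S_w}\ell(\zeta_j).$$
Condition on $\hat w$, which is independent of the sets $S_w$.

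The score $\Sigma_{\hat w}$ is a sum of $K$ iid terms and has mean $K\pi J\ge\tau+\eta\log M$. We have $\ell\le\log(1/\pi)\le t$ and $\int_{\{\ell<-y\}}p\le e^{-y}$. So its variance is at most $K\pi(t^2+2)\lesssim mt^4$. Chebyshev's inequality gives $\Pr(\Sigma_{\hat w}<\tau+2)\lesssim t^6/m$.

For $w\ne\hat w$, the $\zeta_j$ are iid with density $\bar p$ and independent of $S_w$. Thus $Ee^{\Sigma_w}=1$, and
$$\Pr\Big(\max_{w\ne\hat w}\Sigma_w>\tau-1\Big)\le Me^{1-\tau}=eM^{-\eta}.$$

We next make the scores piecewise linear. Write $p=q_{\mu,s}$. Since $\psi(p)\le t$, Lemma 7 gives $\max(|\mu|,s,1/s)\lesssim L$, so $E\zeta_j^2\lesssim L^2$. By (Q),
$$|\ell(z)|\le\Big|\log\frac{p}{q_*}(z)\Big|\lesssim L^4(1+z^2),\qquad |\ell'(z)|\le\Big|\Big(\log\frac p{q_*}\Big)'(z)\Big|\lesssim L^3(1+|z|).$$
Let $A=n^{1/20}$. Let $\tilde\ell$ interpolate $\ell$ linearly at $O(n^{1/5})$ knots of spacing at most $A^{-3}$ in $[-A,A]$, and be constant on each side of that interval. Define $\tilde\Sigma_w$ as $\Sigma_w$, with $\tilde\ell$ in place of $\ell$.

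All the $\zeta_j$ lie in $[-A,A]$ except with probability $O(KL^2/A^2)$, and then $\max_w|\tilde\Sigma_w-\Sigma_w|\lesssim KL^3/A^2=o(1)$. Consequently, with probability $1-O(t^6/m)$,
$$\tilde\Sigma_{\hat w}\ge\tau+1\qquad\text{and}\qquad\tilde\Sigma_w\le\tau\ \text{ for all }w\ne\hat w.\tag{6}$$

**Step 4: a decoding network.** We build a network with weight vector $\theta^\circ$. Some of its weights, called *table entries*, are the variables of Step 3, drawn conditionally independently across blocks. The other weights depend only on the codebook and $f_0$. Values needed later are carried forward using $y=\rho(y)-\rho(-y)$, and absolute values are computed as $|y|=\rho(y)+\rho(-y)$.

*Address.* In $b_1=1+\sum_{1\le i<B_1}\mathbf 1\{x_1>i/B_1\}$, replace $\mathbf 1\{y>0\}$ by $\rho(n^4y)-\rho(n^4y-1)$. Collect the sum in a single unit of the next layer. Compute $b_2$ in the same way from $x_1-(b_1-1)/B_1$, and then $b_3$. This takes six layers and $O(N)$ nonzero weights. The address is exact if $x_1$ is at distance at least $n^{-4}$ from all cell endpoints.

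*Tables.* Put $K_0=\lfloor N/(2B_2)\rfloor\asymp m$. We stack $\lceil K/K_0\rceil=o(L)$ modules. Each has its own table entries $\zeta_{i,j,u}$, for $(i,j,u)\in[B_1]\times[B_2]\times[K_0]$, and consists of five layers:

1. the units $\rho(\pm(b_1-i))$;
2. the *selectors* $e_i=\rho(1-|b_1-i|)$;
3. the *readers* $y_{j,u}=\rho(n+\sum_i\zeta_{i,j,u}e_i)$, and the units $\rho(\pm(b_2-j))$;
4. the units $\rho(y_{j,u}-2n|b_2-j|)$;
5. for each $u$, the sum over $j$ of the units in layer 4.

Suppose the address is exact and all entries with $i=b_1$ are at most $n$ in absolute value. Then the last layer returns $n+\zeta_{b_1,b_2,u}$ for each $u$. The modules together therefore retrieve the $K$ variables of the block containing $x$. Surplus table entries are given density $q_*$.

*Decoder.* One layer expresses the values $\tilde\ell(\zeta_j)$ as combinations of ReLU units. Two more layers compute
$$\chi_{w,u}=\rho\big(1-\rho(\tau+1-\tilde\Sigma_w)-|b_3-u|\big),\qquad w\in[M],\ u\in[B_3].$$
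Under (6), $\chi_{w,u}=\mathbf 1\{w=\hat w,\ u=b_3\}$. Let $\mathrm{cl}(y)=\rho(y+t)-\rho(y-t)-t$ denote clipping to $[-t,t]$. One further layer gives
$$g(x)=\mathrm{cl}\Big(\sum_{w,u}\mathrm{cl}(c_w(u))\,\chi_{w,u}\Big).$$
By (4), these layers have width at most $n^{1/4}$.

*Signal.* In parallel, compute $\bar f(x)=\max_z\{f_0(z)-n^{1/(10d)}|x-z|_1\}$, where $z$ runs over a grid of mesh of order $n^{-1/(5d)}$. The maximum is attained within distance $O(n^{-1/(10d)})$ of $x$. Hölder continuity and comparison with the nearest grid point give $\|\bar f-f_0\|_\infty\le n^{-c}$. A binary tree of maxima computes $\bar f$ with width $O(n^{1/5})$ and depth $O(\log n)$.

The output is $f_{\theta^\circ}=\bar f+g$. The construction has width $N/2+o(N)$ and depth $o(L)$, so it fits in the architecture once the output is carried to the last layer. Apart from the table entries, it has $O(NL)$ nonzero weights, all bounded by $n^C$.

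**Step 5: realising the network in $\mathcal S(q)$.** The table entries must be stored at the prior scale $\sigma$, at which all other weights also fluctuate. We separate the two by rescaling units.

Give each selector the gain $\sigma^{-1/2}$ and each reader the gain $\sigma^{1/2}$. All other units, including the inputs, the output and the constant feeding the biases, have gain $1$. For weight $k$, let $\Gamma_k$ be the gain of its source divided by the gain of its target. By positive homogeneity of $\rho$, the vectors $\theta$ and $(\Gamma_k\theta_k)_k$ define the same function. We have $\Gamma_k=1/\sigma$ for table entries, and $\sigma^{1/2}\le\Gamma_k\le\sigma^{-1/2}$ for all other weights.

Let $Q$ be the law, given the data and the codebook, of
$$\theta_k=\begin{cases}\sigma\theta_k^\circ&\text{for table entries,}\\ \theta_k^\circ/\Gamma_k+\sigma\zeta_k'&\text{otherwise,}\end{cases}$$
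where the $\zeta_k'$ are new iid variables with density $q_*$. Then $Q\in\mathcal S(q)$, and each difference $\Gamma_k\theta_k-\theta_k^\circ$ has $L^2$ norm $O(\sqrt\sigma)$. Lemma 8, applied conditionally on the data and codebook, gives
$$E\|f_\theta-\bar f-g\|_\infty^2\le n^{-2}.\tag{7}$$

**Step 6: the value of the objective.** The weights outside the tables contribute $O(NL\log^{\gamma-1}n)=o(n\lambda)$ to $\Psi(Q)$, by Lemma 7. By (4) and Lemma 5, the expected contribution of the tables is
$$\frac nm K\pi\,\psi(p)\le\frac nm\Big\{(1+2\eta)\frac{\psi(p)}J\log M+t\Big\}\le n\lambda\{R+o(1)\}.\tag{8}$$

Now fix a block. With probability $1-O(t^6/m)$, both (5) and (6) hold, and so do the following:

- its design points have exact addresses, which fails with probability $O(B_3n^{-3})$;
- all table entries with its index $b_1$ are bounded by $n$, which fails with probability $O(NL^3/n^2)$;
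- its errors are bounded by $t$, which fails with probability $O(me^{-t^2/2})$.

On this event, clipping can only reduce the residuals. The sum of $(\xi_i-g(X_i))^2$ over the block is then at most $m\Delta(1+2\eta)$.

In all cases this sum is at most $2|\xi|^2+2m't^2$, which has $L^2$ norm $O(mt^2)$. By the Cauchy–Schwarz inequality, the complementary event contributes $O(mt^2\cdot t^3/\sqrt m)=O(mt^{-5})=o(m\Delta)$ to its expectation.

Sum over blocks, and use (7), $\|\bar f-f_0\|_\infty\le n^{-c}$ and Minkowski's inequality. This gives
$$\frac\alpha2\,E\sum_i(Y_i-f_\theta(X_i))^2\le\frac{\alpha n\Delta}2\{1+o(1)\}=n\lambda\{\tfrac12+o(1)\}.$$
Adding the penalty bounds completes the proof. ∎

### 5.4 Proof of Theorem 2

If $\alpha>\alpha_*$, take $\epsilon,\lambda,\Delta,R$ from Lemma 5. If $\alpha=\alpha_*$, take $\epsilon=0$, $\lambda=\alpha$, $\Delta=1$ and $R=0$. In both cases, parts (i) and (ii) of Lemma 5 hold. Proposition 6 in the first case, and (2) in the second, give
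$$EF(\hat Q_\alpha)\le n\lambda\{\tfrac12+R+o(1)\}.\tag{9}$$
We show that this bound determines the error distribution.

Draw $\theta$ from $\hat Q_\alpha$, write $f=f_\theta$, and let $\mathsf e_n=E\,n^{-1}\sum_i(Y_i-f(X_i))^2$. Let $\tilde\Pi$ be the law under which the $\zeta_k$ are iid with density $(q_*+\epsilon h)/(1+\epsilon)$. By Lemma 5(ii),
$$\mathrm{KL}(\hat Q_\alpha,\tilde\Pi)\le\Psi(\hat Q_\alpha)/\lambda+T\epsilon,\qquad\text{where }T\epsilon=o(n).\tag{10}$$

Let $W_i=(X_i,\xi_i)$, with law $P_W$. Since $\tilde\Pi$ does not depend on the data, $E\,\mathrm{KL}(\hat Q_\alpha,\tilde\Pi)$ is at least the mutual information between $\theta$ and $(W_i)_i$. Superadditivity of $\mathrm{KL}$ relative to a product measure, followed by convexity, gives
$$E\,\mathrm{KL}(\hat Q_\alpha,\tilde\Pi)\ge\sum_iE\,\mathrm{KL}\big(\mathcal L(W_i\mid\theta),P_W\big)\ge nE\,\mathrm{KL}\Big(\frac1n\sum_i\mathcal L(W_i\mid\theta),P_W\Big).$$
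Let $\mathcal V_\theta$ be the image of $n^{-1}\sum_i\mathcal L(W_i\mid\theta)$ under the map $(x,z)\mapsto(f(x)-f_0(x),z)$. The image of $P_W$ is $\mathcal E_f\otimes\mathcal N(0,1)$. By data processing, the right-hand side is at least $n\mathcal I$, where
$$\mathcal I=E\,\mathrm{KL}\big(\mathcal V_\theta,\mathcal E_f\otimes\mathcal N(0,1)\big).$$
Together with (9) and (10), this yields
$$\frac{\mathsf e_n}{2\Delta}+\mathcal I\le\frac12+R+o(1).\tag{11}$$

For $y>0$, let $\mathcal V_{\theta,y}$ be the law of $(U,U+\sqrt y\,Z)$, with $U\sim\mathcal E_f$ and $Z\sim\mathcal N(0,1)$ independent. Its density at $(u,z)$ with respect to $\mathcal E_f\otimes\mathcal N(0,1)$ is $y^{-1/2}\exp\{z^2/2-(z-u)^2/(2y)\}$. We have $E\int z^2\,d\mathcal V_\theta=1$ and $E\int(z-u)^2\,d\mathcal V_\theta=\mathsf e_n$. Hence
$$\mathcal I=E\,\mathrm{KL}(\mathcal V_\theta,\mathcal V_{\theta,y})+\frac12\log\frac1y+\frac12-\frac{\mathsf e_n}{2y}.\tag{12}$$

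As $\mathcal I$ is finite, (12) forces $\mathsf e_n>0$. Taking $y=\mathsf e_n$ and using (11), we get
$$\frac{\mathsf e_n}\Delta-1-\log\frac{\mathsf e_n}\Delta\le o(1).$$
So $\mathsf e_n/\Delta\to1$, which proves the first assertion.

Taking $y=\Delta$ instead gives $E\,\mathrm{KL}(\mathcal V_\theta,\mathcal V_{\theta,\Delta})\to0$. We compare the characteristic functions of the second marginals at $\omega\in\mathbb R$. For $\mathcal V_\theta$ it is $E[n^{-1}\sum_je^{\mathrm i\omega\xi_j}\mid\theta]$, which is within $n^{-1/2}$ of $e^{-\omega^2/2}$ in $L^2$. For $\mathcal V_{\theta,\Delta}$ it is $\widehat{\mathcal E}_f(\omega)e^{-\Delta\omega^2/2}$, where $\widehat{\mathcal E}_f$ is the characteristic function of $\mathcal E_f$. Since $1-\Delta\to v$, Pinsker's inequality and dominated convergence give
$$E\int\big|\widehat{\mathcal E}_f(\omega)-e^{-v\omega^2/2}\big|\,e^{-\omega^2}d\omega\longrightarrow0 .$$
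This weighted distance between characteristic functions metrises weak convergence, so $\mathcal E_f\to\mathcal N(0,v)$ in probability. Integrating the bounded continuous function $u\mapsto e^{-a(1-a)u^2/2}$ gives the limit of $D_a$. ∎

## Appendix A. Two technical lemmas

For $p=q_{\mu,s}$, write $\langle p\rangle=\max(1,|\mu|,s,1/s)$.

**Lemma 7.** *For all $p\in\mathcal H(q)$,*
$$\log\langle p\rangle-C\le\mathrm{KL}(p,h)\le C\{1+\log^{1+\kappa}\langle p\rangle\}.$$
*The map $(\mu,s)\mapsto\mathrm{KL}(q_{\mu,s},h)$ is continuous and attains its minimum.*

*Proof.* With $Z\sim q$,
$$\mathrm{KL}(p,h)=\int q\log q-\log s-E\log h(\mu+sZ).\tag{13}$$
The upper bound follows from (H2) and $1+|\mu+sZ|\le2\langle p\rangle(1+|Z|)$. Continuity follows by dominated convergence, since $h$ is continuous almost everywhere.

For $x\ge2$, (H1) and (H3) give $xh(x)/2\le\int_{x/2}^\infty h\lesssim1/x$. So $h(x)\lesssim(1+|x|)^{-2}$ on $\mathbb R$. Let $b=|\mu|\vee s$. The density of $(\mu+sZ)/b$ is at most $q(0)\vee1$ on $[-1/2,1/2]$. This is clear if $b=s$, and follows from $|z|q(z)\le1/2$ otherwise. Hence $E\log(1+|\mu+sZ|)\ge\log(1\vee b)-C$. By (13),
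$$\mathrm{KL}(p,h)\ge2\log(1\vee b)-\log s-C\ge\log\langle p\rangle-C.$$
Sublevel sets are therefore compact, and the minimum is attained. ∎

**Lemma 8.** *Let $\theta,\theta'$ be random weight vectors whose pairs of layers $(\theta^{(l)},\theta'^{(l)})$, $l\in[L+1]$, are independent. Suppose that $\theta_k$ and $\theta_k'$ have $L^2$ norm at most $n^C$, and that $\theta_k-\theta_k'$ has $L^2$ norm at most $C\sqrt\sigma$, for all $k$. Then $E\|f_\theta-f_{\theta'}\|_\infty^2\le n^{-2}$ for large $n$.*

*Proof.* Layer $l$ is $|\theta^{(l)}|_1$-Lipschitz in the supremum norm, and it multiplies $1\vee|\cdot|_\infty$ by at most $1+|\theta^{(l)}|_1$. Exchanging the layers one at a time gives
$$\|f_\theta-f_{\theta'}\|_\infty\le\sum_l|\theta^{(l)}-\theta'^{(l)}|_1\prod_{j\ne l}\big(1+|\theta^{(j)}|_1+|\theta'^{(j)}|_1\big).$$
By independence, the right-hand side has $L^2$ norm at most $\sqrt\sigma\,e^{O(L\log n)}$. It remains to note that $L\log n=o(\log(1/\sigma))$. ∎

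## Appendix B. Proof of Proposition 3

(a) If $h\in\mathcal H(q)$, then $q_*=h$ and every ratio in (1) equals $1$. Otherwise, $h$ has a continuity point $\mu$ with $q_*(\mu)<h(\mu)$. For $p=q_{\mu,s}$,
$$\psi(p)-\mathrm{KL}(p,q_*)=\int p\log\frac{q_*}h-\mathrm{KL}(q_*,h).$$
By dominated convergence, the integral tends to $\log\{q_*(\mu)/h(\mu)\}<0$ as $s\to0$. So some ratio in (1) is below $1$.

(b) Write $q_*=q_{\mu_*,s_*}$, and take $p=q_*(\cdot-\mu)$ with $\mu\to\infty$. Lemma 7 gives $\psi(p)\lesssim\log^{1+\kappa}\mu$. Symmetry and monotonicity of $q$ give $\mathrm{KL}(p,q_*)\ge\frac12\log\{1/q(\mu/s_*)\}-C$. The ratio tends to zero.

(c) Let $V=-\log h$. The derivative $V'$ is odd, bounded and positive on $(0,\infty)$, and $V''$ is bounded. By (13), the function $\Phi(\mu,u)=\mathrm{KL}(q_{\mu,e^u},h)$ is $C^2$ and even in $\mu$. For $p=q_{\mu,e^u}$ with $\mu>0$,
$$\partial_\mu\Phi=\int_0^\infty V'(x)\{p(x)-p(-x)\}\,dx>0.$$
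So every minimiser has $\mu=0$.

On the line $\mu=0$ we have $\partial_\mu\partial_u\Phi=0$, and integration by parts gives $\partial_\mu^2\Phi=-\int V'p'>0$. Also $\partial_u^2\Phi>0$, because $xV'(x)=(\nu+1)x^2/(\nu+x^2)$ has positive derivative on $(0,\infty)$. The minimiser is therefore unique, and the Hessian there is positive definite.

By (Q), the map $(\mu,u)\mapsto\mathrm{KL}(q_{\mu,e^u},q_*)$ is also $C^2$, with minimum zero at the same point. Hence $\mathrm{KL}(p,q_*)\lesssim\psi(p)$ in a neighbourhood of that point. By Lemma 7, this neighbourhood contains $\{\psi\le c_0\}$ for small $c_0$. This proves (R).

(d) Here $q_*$ is a centred rescaled Student density. Applying Lemma 7 to both $q_*$ and $h$ gives
$$\mathrm{KL}(p,q_*)\lesssim1+\log\langle p\rangle\lesssim1+\psi(p).$$
With (R), this shows that $\alpha_*>0$. For $p=q_{0,s}$ and $s\to\infty$, formula (13) gives $\psi(p)=\nu\log s+O(1)$ and $\mathrm{KL}(p,q_*)=\nu'\log s+O(1)$. Hence $\alpha_*\le\nu/\nu'$. ∎
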